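\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\title{The Adaptivity Gap of Influence Maximization with Myopic Feedback Is at Most $7/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\begin{document}
\maketitle

\begin{abstract}
\emph{Adaptive influence maximization} asks for a policy that seeds $k$ nodes of a network, one after another, so that the resulting cascade is as large as possible in expectation. We study the \emph{independent cascade} model with \emph{myopic feedback}, where seeding a node reveals only the outcome of its own outgoing edges. The best previous results, due to D'Angelo, Poddar and Vinci, are an upper bound of $\frac{2e}{e-1}\approx 3.164$ on the adaptivity gap, and approximation factors of about $0.316$ and $0.393$ for the non-adaptive and the adaptive greedy algorithm.

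We prove that the adaptivity gap is at most $7/4$. The known lower bound is $\frac{e}{e-1}\approx 1.582$. We also give a randomized polynomial-time algorithm that uses no feedback and achieves a fraction $4/7-\epsilon$ of the adaptive optimum, where $4/7>0.571$. Both results follow from a concave relaxation of adaptive policies, which we compare with independent seeding by exploring the network backwards. Finally, we construct instances on which both greedy algorithms achieve less than $0.57$ of the adaptive optimum. In the worst case, our non-adaptive algorithm is therefore strictly better than the adaptive greedy algorithm.
\end{abstract}

\section{Introduction}
Influence Maximization (IM) is the task of choosing $k$ nodes of a social network, the \emph{seeds}, from which a random diffusion process reaches as many nodes as possible in expectation. The problem originates in viral marketing~\cite{DR01} and was cast as a discrete optimization problem by Kempe, Kleinberg and Tardos~\cite{KKT}. In their Independent Cascade (IC) model, every edge transmits influence with its own probability, independently of the other edges. The objective is then monotone and submodular, so the greedy algorithm is within a factor $1-\frac1e$ of the best seed set.

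In the adaptive version of Golovin and Krause~\cite{GK11}, each seed returns some \emph{feedback} before the next one is chosen. \emph{Full-adoption} feedback consists of the whole cascade of the seed. \emph{Myopic} feedback consists of the first step of that cascade only. With myopic feedback the objective is not adaptive submodular, and the general theory of~\cite{GK11} does not apply. Two questions have guided the work on this model. How well can the optimal adaptive policy be approximated in polynomial time? And how large is the \emph{adaptivity gap}, the worst-case ratio between the optimal adaptive policy and the optimal seed set?

Peng and Chen~\cite{PC19} placed the gap between $\frac{e}{e-1}$ and $4$. They also placed the approximation factors of the non-adaptive and the adaptive greedy algorithm between $\frac14(1-\frac1e)$ and $\frac{e^2+1}{(e+1)^2}\approx0.607$, and asked whether other algorithms can do better. D'Angelo, Poddar and Vinci~\cite{DPV}, in the work closest to this one, gave a factor of $\frac12(1-\frac1e)\approx 0.316$ for the non-adaptive greedy algorithm, and hence a gap of at most $\frac{2e}{e-1}\approx3.164$. For the adaptive greedy algorithm they gave a factor of $1-\frac1{\sqrt e}\approx0.393$. The recent paper~\cite{AH26} reports these as the current bounds on the gap and on the adaptive greedy algorithm.

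\subsection*{Our Contribution}
We prove that the adaptivity gap under myopic feedback is at most $7/4$ (Theorem~\ref{thm:gap}). The comparison holds node by node. Take any adaptive policy, and seed every node independently with the probability with which the policy selects it. Then each node is activated with at least $4/7$ of its activation probability under the policy.

The proof goes through a concave function of the seeding probabilities, which can be approximately maximized by linear programming. Rounding the solution gives a non-adaptive $(4/7-\epsilon)$-approximation of the adaptive optimum in polynomial time (Theorem~\ref{thm:alg}).

This factor requires a change of algorithm. We show that neither greedy algorithm guarantees more than $\frac{49-23\ln2}{58}<0.57<\frac47$ (Theorem~\ref{thm:greedy}). The following table summarizes the results.

\begin{center}
\begin{tabular}{lcc}
\hline
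 & Previous & This paper\\
\hline
Upper bound on the adaptivity gap & $3.164$ \cite{DPV} & $1.75$\\
Polynomial-time approximation factor & $0.393$ \cite{DPV} & $0.571$\\
Upper bound on the greedy factors & $0.607$ \cite{PC19} & $0.570$\\
\hline
\end{tabular}
\end{center}

\subsection*{Related Work}
\subparagraph*{Adaptive Influence Maximization.}
The analyses in~\cite{PC19,DPV} run the optimal policy on an independent copy of the random graph, and~\cite{DPV} summarizes the policy by its seeding probabilities. We borrow both ideas. Our instance for the greedy algorithms uses devices from the examples in~\cite{PC19}: nodes that attract the greedy rule by activating the good seeds at random, and one node for every subset of a given size. The two greedy algorithms are compared with each other in~\cite{CPST20}.

Adaptivity gaps under full-adoption feedback are studied in~\cite{CP19,DPVfull,AH26}. In that model, de Azevedo and Hennebelle~\cite{AH26} also compare a policy with independent seeding, and they prove that the gap is at least $\frac{3+\sqrt5}{2}\approx2.618$. Together with Theorem~\ref{thm:gap}, this shows that the two feedback models have different adaptivity gaps.

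\subparagraph*{Stochastic Optimization and Rounding.}
For monotone submodular functions of independent items, the adaptivity gap is $\frac e{e-1}$ under a matroid constraint~\cite{AN16}, and $2$ under prefix-closed constraints~\cite{BSZ19}. These results do not cover IM, because the edges of a node matter even when the node is not selected.

Rounding a concave relaxation of a coverage objective is the method of Ageev and Sviridenko~\cite{AS04}, and we use the randomized rounding of Srinivasan~\cite{Sri01}. Linear programs have been applied to non-adaptive variants of IM in~\cite{LK19,BDGG20}. Our backward exploration is a variant of the reverse sampling of Borgs et al.~\cite{BBCL14}.

\subsection*{Organization of the Paper}
Section~\ref{sec:overview} explains the method on two small graphs, and Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:gap} bounds the adaptivity gap, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:greedy} treats the greedy algorithms. Section~\ref{sec:future} lists open problems. The lemmas are proved in the appendix.

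\section{Overview of the Approach: Stars and Paths}\label{sec:overview}
Fix a target node $t$, and let $x_v$ be the probability that a given policy seeds $v$. Suppose first that the graph is a star whose leaves $v$ point to $t$ with probabilities $p_v$, and that $x_t=0$. The policy must choose $v$ before it sees the edge of $v$. It therefore activates $t$ with probability at most $\min\{1,Z\}$, where $Z=\sum_v x_vp_v$. Independent seeding activates $t$ with probability
\[
1-\prod_v(1-x_vp_v)\ \ge\ 1-e^{-Z}\ \ge\ \Big(1-\frac1e\Big)\min\{1,Z\}.
\]
This is the familiar argument for coverage functions.

In a general graph, we sample an independent copy $\bm L$ of the live edges. We replace $p_v$ by the probability that a fresh draw of the edges of $v$ hits a node that reaches $t$ in $\bm L$ without using $v$. Now $Z$ is random, and $\E[\min\{1,Z\}]$ is still an upper bound for the policy. However, this bound can be off by a factor of $2$. Consider the path $u\to v\to t$ with $p_{uv}=1$ and $p_{vt}=q$, and let $x_u=x_v=1$ and $x_t=0$. The true activation probability is $q$. On the other hand, $Z=1+q$ if $(v,t)\in\bm L$ and $Z=q$ otherwise, so the bound equals $2q-q^2$. The edge $(v,t)$ has received two chances.

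Our relaxation corrects for this. If $v$ is seeded, the edges of $\bm L$ that leave $v$ are irrelevant. We may therefore delete one such edge from $\bm L$ at a price of $1-x_v$, the probability that $v$ is not seeded. On the path above, this restores the exact value $q$.

To analyze the relaxation we reveal the edges one at a time, starting at $t$, so that $Z$ accumulates in increments $zq$ as it does in the star. The difficult edges are those whose presence greatly increases the future value of $Z$. If the tail of such an edge is often seeded, deleting the edge is cheap. If it is rarely seeded, independent seeding gains almost in full from the newly connected part of the graph. Two inductions make this trade-off precise.

\section{Adaptive Influence Maximization with Myopic Feedback: Preliminaries}\label{sec:prel}
\subparagraph*{Independent Cascade Model.}
An \emph{influence graph} $G$ is a simple directed graph $(V,E)$ on $n$ nodes with a probability $p_a\in[0,1]$ for each edge $a$. The \emph{live-edge graph} $\bm L\subseteq E$ contains each edge $a$ independently with probability $p_a$. A seed set $S$ \emph{activates} the nodes reachable from $S$ in $\bm L$, including $S$ itself. We write $\sigma(S)$ for the expected number of activated nodes.

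\subparagraph*{Non-adaptive Influence Maximization.}
For an integer $1\le k\le n$, let $OPT_N(G,k):=\max_{|S|=k}\sigma(S)$. The \emph{non-adaptive greedy algorithm} builds $S$ in $k$ steps, each of which adds a node $v$ of largest marginal gain $\sigma(S\cup\{v\})-\sigma(S)$.

\subparagraph*{Adaptive Influence Maximization.}
A \emph{policy} $\pi$ selects $k$ distinct nodes in sequence. After selecting $v$ it learns which edges leaving $v$ are live, and each choice is a function of the previous observations. Its value $\sigma(\pi)$ is the expected number of nodes activated by the selected set. Let $OPT_A(G,k):=\max_\pi\sigma(\pi)$; randomized policies do not increase this maximum. The \emph{adaptive greedy algorithm} always selects a node of largest expected marginal gain, conditioned on its observations. The \emph{adaptivity gap} is the supremum of $OPT_A(G,k)/OPT_N(G,k)$ over all $G$ and $k$.

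\subparagraph*{Independent Seeding and Rounding.}
Let $X_k:=\{x\in[0,1]^V:\sum_vx_v=k\}$. The vector $x^\pi\in X_k$ lists the probabilities with which $\pi$ selects the nodes. For $x\in[0,1]^V$, let $F_t(x)$ be the probability that $t$ is activated when each $v$ is seeded independently with probability $x_v$, that is,
\[
F_t(x):=1-\E\Big[\prod_{v\text{ reaches }t\text{ in }\bm L}(1-x_v)\Big].
\]
Srinivasan~\cite{Sri01} showed that for every $x\in X_k$ there is a random set $\bm S_x$ of size exactly $k$ with $\PP[\bm S_x\cap T=\emptyset]\le\prod_{v\in T}(1-x_v)$ for all $T\subseteq V$. For rational $x$ it can be sampled in polynomial time. Taking $T$ to be the set of nodes that reach $t$, and summing over $t$, gives
\begin{equation}\label{eq:round}
\E[\sigma(\bm S_x)]\ge\sum_{t\in V}F_t(x).
\end{equation}
We write $(c)_+:=\max\{c,0\}$. For an edge set $K$, we abbreviate $K\cup\{a\}$ and $K\setminus\{a\}$ by $K+a$ and $K-a$.

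\section{The Efficiency of Independent Seeding}\label{sec:gap}
This section contains the main result.

\begin{theorem}\label{thm:gap}
For every influence graph $G$, budget $k$, policy $\pi$ with myopic feedback, and node $t$, we have $\PP[\pi\text{ activates }t]\le\frac74F_t(x^\pi)$. Moreover,
\[
OPT_A(G,k)\le\tfrac74\,OPT_N(G,k).
\]
\end{theorem}

The proof is completed in Subsection~\ref{sub:proof}. Until then, fix a node $t$ and an arbitrary vector $x\in[0,1]^V$. Add a sink $s\notin V$ and an edge $(t,s)$ of probability $1$. Let $E^*:=E+(t,s)$, and regard $\bm L$ as a random subset of $E^*$. The sink is never seeded, and $t$ is activated exactly when some seed reaches $s$.

\subparagraph*{Outlets.}
For $K\subseteq E^*$ and $v\in V$, the set of \emph{outlets} of $v$ is
\[
O_v(K):=\{(v,w)\in E^*: K\text{ contains a path from $w$ to $s$ that avoids }v\}.
\]
The path may have length zero, and an outlet need not belong to $K$. The definition gives three properties.
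\begin{itemize}
\item[(O1)] If $K\subseteq K'$, then $O_v(K)\subseteq O_v(K')$.
\item[(O2)] $O_v(K)$ does not depend on which edges leaving $v$ belong to $K$.
\item[(O3)] Node $v$ reaches $s$ in $K$ if and only if $K\cap O_v(K)\ne\emptyset$.
\end{itemize}

\subparagraph*{The Relaxation.}
Define
\begin{align}
Z(K)&:=\sum_{v\in V}x_v\Big(1-\prod_{a\in O_v(K)}(1-p_a)\Big),\label{eq:Z}\\
W(K)&:=\min\Big\{Z(K),\ \min_{a=(u,w)\in K}\big(1-x_u+Z(K-a)\big)\Big\},\nonumber\\
H_t(x)&:=\E[\min\{1,W(\bm L)\}].\nonumber
\end{align}
A minimum over the empty set is $+\infty$. For fixed $K$, the quantity $W(K)$ is a minimum of affine functions of $x$. Hence $H_t$ is concave.

\subsection{From Adaptive Policies to the Relaxation}
The first lemma is the only step of the proof that uses the feedback model.

\begin{lemma}\label{lem:relax}
Every policy $\pi$ satisfies $\PP[\pi\text{ activates }t]\le H_t(x^\pi)$.
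\end{lemma}

\subsection{A Backward Exploration}
A \emph{state} is a pair $h=(D,A)$ with $A\subseteq D\subseteq E^*$. We think of $D$ as the tested edges, and of $A$ as those found live. Let $\bm L_h$ consist of $A$ together with each $a\notin D$, taken independently with probability $p_a$. Testing an edge reduces the weight of its tail, whatever the outcome:
\[
z^D_v:=x_v\prod_{a\in D,\ a\text{ leaves }v}(1-p_a).
\]
With these weights, define the residual quantities
\begin{align*}
Z_D(K)&:=\sum_{v\in V}z^D_v\Big(1-\prod_{a\in O_v(K)\setminus D}(1-p_a)\Big),\\
W_D(K)&:=\min\Big\{Z_D(K),\ \min_{a=(u,w)\in K\setminus D}\big(1-x_u+Z_D(K-a)\big)\Big\},\\
P_D(K)&:=\prod_{v\,:\,(K\cap O_v(K))\setminus D\neq\emptyset}(1-z^D_v).
\end{align*}
Note that $0\le W_D\le Z_D$. For a real number $m$, put
\begin{gather*}
g_h:=\E[P_D(\bm L_h)],\qquad f_h:=1-g_h,\\
C_h(m):=\E[\min\{m,Z_D(\bm L_h)\}],\qquad B_h(m):=\E[\min\{m,W_D(\bm L_h)\}].
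\end{gather*}
At the initial state $h_0=(\emptyset,\emptyset)$, the definitions and (O3) give
\begin{equation}\label{eq:root}
f_{h_0}=F_t(x),\qquad B_{h_0}(1)=H_t(x).
\end{equation}

A state is \emph{terminal} if $O_v(A)\subseteq D$ for every $v\in V$. In any other state we pick a node $v$ and an edge $a\in O_v(A)\setminus D$, and we set
\[
z:=z^D_v,\qquad q:=p_a,\qquad h^-:=(D+a,A),\qquad h^+:=(D+a,A+a).
\]
Thus an edge is tested only once it is known to be an outlet. This rule, together with the reduced weights, is what handles directed cycles.

\begin{lemma}\label{lem:terminal}
If $h=(D,A)$ is terminal, then $Z_D(\bm L_h)=W_D(\bm L_h)=0$ and $g_h=1$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $h$ be a non-terminal state, let $m$ be real, and let $m':=m-zq$. Then
\begin{align}
g_h&\le(1-q)\,g_{h^-}+q(1-z)\,g_{h^+},\label{eq:g}\\
C_h(m)&=zq+(1-q)\,C_{h^-}(m')+q\,C_{h^+}(m').\label{eq:C}
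\end{align}
If $m\le1$, then also
\begin{equation}\label{eq:B}
B_h(m)\le zq+(1-q)\,B_{h^-}(m')+q\min\{B_{h^+}(m'),\ 1-z+C_{h^-}(z)\}.
\end{equation}
\end{lemma}

\subsection{From the Relaxation to Independent Seeding}
From here on, the graph enters only through Lemmas~\ref{lem:terminal} and~\ref{lem:step}. The first invariant is an exponential supermartingale estimate. It extends the calculation for the star and makes no use of edge deletions.

\begin{lemma}\label{lem:exp}
For every state $h$, every real $m$ and every $\lambda\ge0$,
\[
C_h(m)+\lambda g_h\le m+e^{\lambda-1-m}.
\]
In particular, $C_h(m)\le(1+m)f_h$ for all $m\ge0$.
\end{lemma}

For $B_h$, we replace the factor $1+m$ by
\[
\kappa(m):=\frac{24+11m}{20},\qquad\text{so that }\kappa(1)=\frac74 .
\]
The inductive step relies on the following elementary inequality.

\begin{lemma}\label{lem:num}
Let $m,y,g\in[0,1]$ and $b\in[0,m]$. Suppose that
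\begin{itemize}
\item[(i)] $b\le\kappa(m)(1-g)$, and
\item[(ii)] $b+\lambda g\le m+e^{\lambda-1-m}$ for all $\lambda\ge0$.
\end{itemize}
Then
\[
1-y+b\ \le\ \kappa(m)(1-yg)+\frac{11}{20}\cdot\frac{1-y}{2-y}\,(b-y)_+ .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sub:proof}
We show, by induction on the number of untested edges, that every state $h$ satisfies
\begin{equation}\label{eq:inv}
B_h(m)\le\kappa(m)f_h\qquad\text{for all }m\in[0,1].
\end{equation}
At a terminal state both sides are zero, by Lemma~\ref{lem:terminal}. Otherwise, let $y:=1-z$ and
\[
\bar f:=(1-q)f_{h^-}+q(1-yg_{h^+}).
\]
By \eqref{eq:g} we have $f_h\ge\bar f$, and since $1-yg_{h^+}\ge z$ we have $\bar f\ge zq$. If $m\le zq$, then $B_h(m)\le m\le f_h$, and \eqref{eq:inv} holds. So assume $m':=m-zq>0$, and let
\[
b:=\min\{B_{h^+}(m'),\ y+C_{h^-}(z)\}\in[0,m'].
\]
Lemma~\ref{lem:exp} gives $b-y\le C_{h^-}(z)\le(1+z)f_{h^-}$. Since $b\le1$, we also have $b-y\le z\le1-yg_{h^+}$. As $\bar f$ is a convex combination of $f_{h^-}$ and $1-yg_{h^+}$, it follows that
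\begin{equation}\label{eq:fbar}
\frac{(b-y)_+}{1+z}\le\bar f .
\end{equation}

We apply Lemma~\ref{lem:num} to $m'$, $y$, $g_{h^+}$ and $b$. Condition (i) follows from the inductive hypothesis for $h^+$. Condition (ii) follows from Lemma~\ref{lem:exp}, because $b\le B_{h^+}(m')\le C_{h^+}(m')$. Using \eqref{eq:fbar} and $2-y=1+z$, we obtain
\[
z+b\le\kappa(m')(1-yg_{h^+})+\tfrac{11}{20}\,z\bar f .
\]
Combining this with \eqref{eq:B} and the inductive hypothesis for $h^-$ yields
\begin{align*}
B_h(m)&\le(1-q)\,\kappa(m')f_{h^-}+q(z+b)\\
&\le\kappa(m')\bar f+\tfrac{11}{20}\,zq\,\bar f
=\kappa(m)\bar f\le\kappa(m)f_h .
\end{align*}
This proves \eqref{eq:inv}. Taking $h=h_0$ and $m=1$, we get from \eqref{eq:root} that
\begin{equation}\label{eq:main}
H_t(x)\le\tfrac74F_t(x)\qquad\text{for all }x\in[0,1]^V\text{ and }t\in V.
\end{equation}
The first statement of the theorem now follows from Lemma~\ref{lem:relax}. For the second, let $\pi$ be optimal and use \eqref{eq:round}:
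\[
OPT_A(G,k)\le\tfrac74\sum_{t\in V}F_t(x^\pi)\le\tfrac74\,\E[\sigma(\bm S_{x^\pi})]\le\tfrac74\,OPT_N(G,k).
\]
This completes the proof.\qed

\begin{remark}
The non-adaptive greedy algorithm achieves $(1-\frac1e)OPT_N(G,k)$~\cite{KKT}. By Theorem~\ref{thm:gap}, it achieves $\frac47(1-\frac1e)\approx0.361$ of the adaptive optimum. This exceeds the factor $0.316$ stated for the same algorithm in~\cite{DPV}, though not the factor $0.393$ stated there for its adaptive version.
\end{remark}

\section{The Efficiency of the LP-Rounding Algorithm}\label{sec:alg}
Inequality \eqref{eq:main} holds for every vector $x$, including vectors that come from no policy. We can therefore optimize the relaxation without knowing an optimal policy. In this section the edge probabilities are rational.

\begin{theorem}\label{thm:alg}
There is a randomized non-adaptive algorithm that, given $G$, $k$ and $\epsilon\in(0,\frac12)$, runs in time polynomial in the input size and $1/\epsilon$, and returns a set $\bm S$ of $k$ seeds with
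\[
\E[\sigma(\bm S)]\ge\Big(\frac47-\epsilon\Big)OPT_A(G,k).
\]
\end{theorem}

\subparagraph*{The Algorithm.}
Let $\delta:=\epsilon/4$, $r:=\lceil2n^2/\delta\rceil$ and $N:=\lceil n^2\delta^{-2}\ln(2(r+1)^n/\delta)\rceil$. Sample independent live-edge graphs $L_1,\dots,L_N$, and let $L_{i,t}:=L_i+(t,s)$. Write $Z_t(K;x)$ for the expression \eqref{eq:Z} with target $t$. It is linear in $x$, and its coefficients can be computed by graph searches. Find an optimal solution $(\hat x,\hat\eta)$ of the linear program
\begin{align*}
\max\quad&\frac1N\sum_{i=1}^N\sum_{t\in V}\eta_{i,t}\\
\text{s.t.}\quad&\eta_{i,t}\le1,\quad \eta_{i,t}\le Z_t(L_{i,t};x)&&\text{for all }i,t,\\
&\eta_{i,t}\le1-x_u+Z_t(L_{i,t}-a;x)&&\text{for all }i,t\text{ and }a=(u,w)\in L_{i,t},\\
&x\in X_k,
\end{align*}
and return the rounded set $\bm S:=\bm S_{\hat x}$.

Let $H:=\sum_tH_t$, and let $\hat H(x)$ be the optimum of the program when $x$ is held fixed. Thus $\hat H$ is the empirical version of $H$.

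\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, we have $|\hat H(x)-H(x)|\le3\delta$ for all $x\in X_k$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:alg}}
The program has polynomial size, which gives the running time. Let $\pi$ be an optimal policy. On the event of Lemma~\ref{lem:sample},
\[
H(\hat x)\ge\hat H(\hat x)-3\delta\ge\hat H(x^\pi)-3\delta\ge H(x^\pi)-6\delta\ge(1-6\delta)\,OPT_A(G,k).
\]
The last step uses Lemma~\ref{lem:relax} and $OPT_A(G,k)\ge1$. By \eqref{eq:round} and \eqref{eq:main}, the expectation of $\sigma(\bm S)$ given the samples is at least $\frac47H(\hat x)$. Therefore
\[
\E[\sigma(\bm S)]\ge\tfrac47(1-\delta)(1-6\delta)\,OPT_A(G,k)\ge\big(\tfrac47-4\delta\big)OPT_A(G,k),
\]
and $4\delta=\epsilon$.\qed

\section{The Limits of the Greedy Algorithms}\label{sec:greedy}
We now show that no analysis of the greedy algorithms can match Theorem~\ref{thm:alg}.

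\begin{theorem}\label{thm:greedy}
Let $\rho:=\frac{49-23\ln2}{58}<0.57$. For every $\epsilon>0$ there is an instance $(G,k)$ on which both greedy algorithms, under any tie-breaking rule, have value at most $(\rho+\epsilon)\,OPT_A(G,k)$.
\end{theorem}

\subparagraph*{The Schedule.}
Fix an integer $r\ge2$ and let $k:=37r$. Put $\mu_0:=4$ and $\mu_j:=(1-\alpha_j)\mu_{j-1}$ for $j=1,\dots,k$, where
\[
\alpha_j:=\begin{cases}
1/(15r)&\text{if }\mu_{j-1}>2\quad\text{(phase 1)},\\
1/(31r)&\text{if }1+1/r<\mu_{j-1}\le2\quad\text{(phase 2)},\\
0&\text{otherwise}\quad\text{(phase 3)}.
\end{cases}
\]
The sequence $(\mu_j)$ is non-increasing and never drops below $1$.

\subparagraph*{The Instance.}
Let $\ell$ be a large multiple of $33$, and let $M:=\ell^2$. A \emph{leaf} is a node without outgoing edges. Edges have probability $1$ unless stated otherwise.
\begin{itemize}
\item There are $15r$ \emph{hubs}. Each has edges of probability $3/5$ to $20M/3$ leaves of its own, called \emph{customers}. There are $100rM$ customers in all.
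\item There are $22r$ disjoint \emph{blocks} of further leaves. Each block has one part for every index $j$ of phase 2, of size $\lfloor\frac8{11}(\mu_{j-1}-\mu_j)M\rfloor$.
\item For every block and every set of $20M/11$ customers, there is a \emph{filler} with edges to that whole block and to those customers.
\item There are \emph{decoys} $d_1,\dots,d_k$. For every hub, $d_j$ has an edge to a new \emph{relay} node, which has an edge of probability $\alpha_j$ to the hub. If $j$ is in phase 2, then $d_j$ has edges to part $j$ of every block. If $j$ is in phase 3, it has edges to $\lfloor\mu_{j-1}M\rfloor$ new leaves. In every phase, it has edges to $(k+1-j)\ell$ additional new leaves.
\end{itemize}

\begin{lemma}\label{lem:decoy}
For fixed $r$ and sufficiently large $\ell$, both greedy algorithms select $d_1,\dots,d_k$. Their value is $M\sum_{j=1}^k\mu_{j-1}+o(M)$ as $\ell\to\infty$.
\end{lemma}

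\subsection{Proof of Theorem~\ref{thm:greedy}}
We let $\ell\to\infty$ first and then $r\to\infty$. Phases 1 and 2 contain $(15\ln2+o(1))r$ and $(31\ln2+o(1))r$ indices, and both are completed because $46\ln2<37$. In these phases $\mu_{j-1}=(\mu_{j-1}-\mu_j)/\alpha_j$, so they contribute $(30+o(1))r$ and $(31+o(1))r$ to $\sum_j\mu_{j-1}$. Phase 3 contributes $(37-46\ln2+o(1))r$. By Lemma~\ref{lem:decoy}, both greedy algorithms have value $(98-46\ln2+o(1))rM$.

Now consider the policy that first seeds all hubs and observes which customers remain inactive. Their number is binomial, with mean $40rM$ and variance $24rM$. The policy then seeds one filler for each block. These $22r$ fillers can be chosen to cover any $40rM$ customers, so only $O(\sqrt{rM})$ customers are missed in expectation. The fillers also activate all blocks, which contain $(16+o(1))rM$ nodes in total. Hence $OPT_A(G,k)\ge(116-o(1))rM$, and the ratio is at most $\frac{98-46\ln2}{116}+o(1)=\rho+o(1)$.\qed

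\section{Conclusions and Future Work}\label{sec:future}
The adaptivity gap of influence maximization under myopic feedback lies between $\frac e{e-1}\approx1.582$~\cite{PC19} and $1.75$, and a seed set that nearly meets the upper bound can be found in polynomial time. The exact value of the gap remains open. Our relaxation uses only the individual seeding probabilities and deletes a single edge, so joint probabilities or larger deletion sets may lead to a smaller constant.

The exact factors of the greedy algorithms are also open, although Theorem~\ref{thm:greedy} shows that neither is the best achievable in polynomial time. Finally, our linear program is large, and it would be useful to obtain the factor $4/7$ at a cost close to that of reverse sampling~\cite{BBCL14}.

\newpage
\appendix
\section{Missing Proofs from Section~\ref{sec:gap}}
\subsection*{Proof of Lemma~\ref{lem:relax}}
Let $x=x^\pi$. Run $\pi$ on a live-edge graph $\hat{\bm L}$ independent of $\bm L$, and let $U$ be the selected set. Form $\bm L'$ from the edges of $\hat{\bm L}$ that leave $U$ and the edges of $\bm L$ that leave $V\setminus U$. Conditioned on all the observations of $\pi$, the edges of $\hat{\bm L}$ leaving $V\setminus U$ are still independent, with their original probabilities. So $(U,\bm L')$ and $(U,\hat{\bm L})$ have the same distribution. It therefore suffices to show that, conditioned on $\bm L=K$, the set $U$ reaches $s$ in $\bm L'$ with probability at most $W(K)$.

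For $J\subseteq E^*$, let $\mathcal E(J)$ be the event that some $v\in U$ has $\hat{\bm L}\cap O_v(J)\neq\emptyset$. The policy sees no edge leaving $v$ before it selects $v$. The event $v\in U$ is thus determined by the other edges, and is independent of the edges leaving $v$. A union bound gives, for every fixed $J$,
\[
\PP[\mathcal E(J)]\le\sum_{v\in V}x_v\Big(1-\prod_{a\in O_v(J)}(1-p_a)\Big)=Z(J).
\]

Suppose that $\bm L=K$ and that $\bm L'$ contains a path from $U$ to $s$. Let $v$ be the last node of the path that lies in $U$. The path leaves $v$ by an edge of $\hat{\bm L}$, and after that edge it lies in $K$ and avoids $U$. Hence $\mathcal E(K)$ occurs, which gives the bound $Z(K)$.

Next, fix $a=(u,w)\in K$. If $u\in U$, the part of the path that avoids $U$ cannot use $a$. So either $u\notin U$ or $\mathcal E(K-a)$ occurs, which gives the bound $1-x_u+Z(K-a)$. The smallest of these bounds is $W(K)$.\qed

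\subsection*{Proof of Lemma~\ref{lem:terminal}}
Let $K\cap D=A$. We show by induction on the length that every simple path of $K$ ending at $s$ lies in $A$. Let $(u,w)$ be its first edge. The rest of the path lies in $A$ and avoids $u$, so $(u,w)\in O_u(A)\subseteq D$. Thus $(u,w)\in K\cap D=A$.

It follows that $O_v(K)=O_v(A)\subseteq D$ for every $v$. Hence $Z_D(K)=0$ and $P_D(K)=1$. Finally, $W_D(K)=0$ because $0\le W_D\le Z_D$.\qed

\subsection*{Proof of Lemma~\ref{lem:step}}
Let $D':=D+a$, $\bm K^-:=\bm L_{h^-}$ and $\bm K^+:=\bm K^-+a$. Then $\bm K^+$ is distributed as $\bm L_{h^+}$. Moreover, $\bm L_h$ is obtained by choosing $\bm K^+$ with probability $q$ and $\bm K^-$ otherwise, independently of $\bm K^-$.

\subparagraph*{Proof of \eqref{eq:g}.}
Fix an outcome $K^-$, and let $K^+=K^-+a$. Let $Q^-$ and $Q^+$ be the products of the factors of the nodes $u\ne v$ in $P_D(K^-)$ and $P_D(K^+)$. These products do not change when $D$ is replaced by $D'$, and $Q^+\le Q^-$ by (O1).

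Let $\zeta\in\{0,1\}$ indicate that $(K^-\cap O_v(K^-))\setminus D'\ne\emptyset$. By (O2), the same indicator for $K^+$ also equals $\zeta$. Since $a\in O_v(K^+)$ and $z^{D'}_v=z(1-q)$, we have
\begin{gather*}
P_D(K^-)=(1-z\zeta)Q^-,\qquad P_D(K^+)=(1-z)Q^+,\\
P_{D'}(K^\pm)=(1-z(1-q)\zeta)\,Q^\pm .
\end{gather*}
Consequently,
\begin{multline*}
(1-q)P_{D'}(K^-)+q(1-z)P_{D'}(K^+)-\big[(1-q)P_D(K^-)+qP_D(K^+)\big]\\
=zq(1-q)\,\zeta\,\big(Q^--(1-z)Q^+\big)\ge0 .
\end{multline*}
Taking expectations proves \eqref{eq:g}.

\subparagraph*{Proof of \eqref{eq:C}.}
Let $K\supseteq A$, so that $a\in O_v(K)\setminus D$ by (O1). Let $\Pi:=\prod_{a'\in O_v(K)\setminus D'}(1-p_{a'})$. The term of $v$ in $Z_D(K)$ is
\[
z\big(1-(1-q)\Pi\big)=zq+z(1-q)(1-\Pi).
\]
The other terms are the same for $D$ and $D'$. Thus
\begin{equation}\label{eq:shift}
Z_D(K)=zq+Z_{D'}(K)\qquad\text{for all }K\supseteq A.
\end{equation}
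Applying this to $\bm K^-$ and $\bm K^+$ gives \eqref{eq:C}.

\subparagraph*{Proof of \eqref{eq:B}.}
If we delete from $\bm K^\pm$ an edge outside $D'$, the remaining set still contains $A$. So \eqref{eq:shift} gives $W_D(\bm K^\pm)\le zq+W_{D'}(\bm K^\pm)$. In particular,
\[
\E[\min\{m,W_D(\bm K^\pm)\}]\le zq+B_{h^\pm}(m').
\]
In $W_D(\bm K^+)$ we may also delete $a$ itself. As $x_v\ge z$, this gives $W_D(\bm K^+)\le zq+1-z+Z_{D'}(\bm K^-)$. Since $m'\le1$,
\begin{align*}
\E[\min\{m,W_D(\bm K^+)\}]&\le zq+\E[\min\{1,\,1-z+Z_{D'}(\bm K^-)\}]\\
&=zq+1-z+C_{h^-}(z).
\end{align*}
Take the smaller of the two bounds for $\bm K^+$, and average with the bound for $\bm K^-$ using the weights $q$ and $1-q$. This proves \eqref{eq:B}.\qed

\subsection*{Proof of Lemma~\ref{lem:exp}}
Let $\Delta_h(m):=m-C_h(m)\ge0$. We prove that $\lambda g_h\le e^{\lambda-1-m}+\Delta_h(m)$ for all real $m$, by induction on the number of untested edges.

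At a terminal state, $g_h=1$ and $\Delta_h(m)=(m)_+$, so the claim follows from $e^{\lambda-1-m}\ge\lambda-m$. At any other state, \eqref{eq:g} and the inductive hypothesis at $m'=m-zq$ give
\begin{align*}
\lambda g_h&\le(1-zq)\,e^{\lambda-1-m+zq}+(1-q)\Delta_{h^-}(m')+q(1-z)\Delta_{h^+}(m')\\
&\le e^{\lambda-1-m}+(1-q)\Delta_{h^-}(m')+q\,\Delta_{h^+}(m')\\
&=e^{\lambda-1-m}+\Delta_h(m).
\end{align*}
Here we used $(1-zq)e^{zq}\le1$ and then \eqref{eq:C}. The last statement of the lemma is the case $\lambda=1+m$.\qed

\subsection*{Proof of Lemma~\ref{lem:num}}
All decimal numbers in this proof denote exact rationals. Let $\tau:=\min\{1,-\ln g\}$, with $\tau=1$ if $g=0$, and let $\gamma:=e^{-\tau}\ge g$. The given pair $(m,b)$ lies in the polygon
\[
R:=\{(m,b):\ 0\le b\le m\le1,\ \ b\le m(1-\gamma)+\tau\gamma\}.
\]
Indeed, if $m\le\tau$, the last constraint follows from $b\le m$. If $m>\tau$, then $\gamma=g$, and the constraint is (ii) with $\lambda=1+m-\tau$.

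The polygon $R$ is the convex hull of $(0,0)$, $(1,0)$, $(\tau,\tau)$ and $(1,\beta)$, where $\beta:=1-\gamma+\tau\gamma\in[0,1]$. For every $\lambda$ we have $\beta+\lambda\gamma=1+(\lambda-1+\tau)e^{-\tau}\le1+e^{\lambda-2}$. Taking $\lambda=1$ and $\lambda=1.4$, and using $e^{-1}<0.368$ and $e^{-0.6}<0.549$, we get
\begin{equation}\label{eq:c}
\gamma\le c(\beta),\qquad\text{where}\quad c(u):=\min\Big\{1.368-u,\ \frac{1.549-u}{1.4}\Big\}.
\end{equation}

We need two further estimates, valid for all $u\in[0,1]$:
\begin{align}
u\,c(u)&\le\frac{1.549^2}{5.6}<\frac{2.4}{5.6}=\frac37,\label{eq:amgm}\\
ue^{-u}+\frac1{\kappa(u)}&\le1.\label{eq:diag}
\end{align}
The first is the inequality of arithmetic and geometric means. The second is equivalent to $(4+11u)e^u\ge u(24+11u)$. Since $e^u\ge\sqrt e\,(u+\frac12)\ge1.6u+0.8$, the left side exceeds the right side by at least $6.6u^2-8.8u+3.2$. This quadratic has negative discriminant, so it is positive.

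\subparagraph*{Step 1: $\kappa(m)(1-b\gamma)\ge1$ throughout $R$.}
Equivalently, the convex function $b\gamma+1/\kappa(m)$ of $(m,b)$ is at most $1$ on $R$. It suffices to check the four points above. The cases with $b=0$ hold because $\kappa\ge1$. The case $(\tau,\tau)$ is \eqref{eq:diag}. The case $(1,\beta)$ follows from \eqref{eq:c}, \eqref{eq:amgm} and $1/\kappa(1)=4/7$.

\medskip
For the remaining steps, keep $y$ fixed, let $\omega:=\frac{11}{20}\cdot\frac{1-y}{2-y}$, and define
\[
\Xi(m,b,\theta):=\kappa(m)(1-y\theta)-1+y-b+\omega(b-y).
\]
This function is non-increasing in $\theta$.

\subparagraph*{Step 2: $\Xi(1,u,c(u))\ge0$ for $u\in[y,1]$.}
As a function of $u$, the expression is piecewise affine, and its only possible breakpoint is $u=0.9155$. So it suffices to check $u=y$, $u=0.9155$ and $u=1$. At $u=y$ the value is $\frac74(1-y\,c(y))-1$, which is non-negative by \eqref{eq:amgm}. For the other two points we have $c(0.9155)=0.4525$ and $c(1)=0.368$, and
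\begin{align*}
(2-y)\,\Xi(1,0.9155,0.4525)&\ge(2-y)(0.208y-0.1655)\\
&\qquad+0.55(1-y)(0.9155-y)\\
&\ge0.342y^2-0.473y+0.172,\\[1mm]
(2-y)\,\Xi(1,1,0.368)&=(2-y)(0.356y-0.25)+0.55(1-y)^2\\
&=0.194y^2-0.138y+0.05 .
\end{align*}
The discriminants are $0.223729-0.235296<0$ and $0.019044-0.0388<0$. Both quadratics are therefore positive.

\subparagraph*{Step 3: $\Xi(u,u,e^{-u})\ge0$ for $u\in[y,1]$.}
The second derivative of this expression in $u$ is $-y(\kappa(u)-1.1)e^{-u}\le0$, so it suffices to check the endpoints. At $u=y$ the claim follows from \eqref{eq:diag}. At $u=1$ it follows from Step 2, since $e^{-1}\le c(1)$.

\subparagraph*{Step 4: the case $b\ge y$.}
The function $\Xi(\cdot,\cdot,\gamma)$ is affine, so its minimum over the polygon $R\cap\{b\ge y\}$ is attained at a vertex. There are three possibilities for that vertex.
\begin{itemize}
\item It lies on the line $b=y$. Then $\Xi=\kappa(m)(1-b\gamma)-1\ge0$ by Step 1.
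\item It is $(1,\beta)$ with $\beta\ge y$. Then $\Xi\ge0$ by \eqref{eq:c} and Step 2.
\item It is $(\tau,\tau)$ with $\tau\ge y$. Then $\Xi\ge0$ by Step 3.
\end{itemize}
For the given $m$ and $b$ we conclude that $\Xi(m,b,g)\ge\Xi(m,b,\gamma)\ge0$, which is the required inequality.

\subparagraph*{Step 5: the case $b<y$.}
Consider the affine function $u\mapsto\kappa(m)(1-ug)-1+u-b$. It is non-negative at $u=b$, by Step 1 and $g\le\gamma$. It is non-negative at $u=1$, by (i). Hence it is non-negative at $u=y$, as required.\qed

\section{Missing Proofs from Section~\ref{sec:alg}}
\subsection*{Proof of Lemma~\ref{lem:sample}}
Each $\min\{1,W(L_{i,t})\}$, viewed as a function of $x\in[0,1]^V$, takes values in $[0,1]$ and is $(n+1)$-Lipschitz in the maximum norm. Thus $\hat H$ extends to the cube as an average of $N$ independent functions with mean $H$. Each of them takes values in $[0,n]$ and is $2n^2$-Lipschitz.

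For fixed $x$, Hoeffding's inequality gives $\PP[|\hat H(x)-H(x)|>\delta]\le2e^{-2N\delta^2/n^2}$. By the choice of $N$ and a union bound, with probability at least $1-\delta$ the deviation is at most $\delta$ on the whole grid $\{0,\frac1r,\dots,1\}^V$. Moving from any $x$ to a nearest grid point changes each of $H$ and $\hat H$ by at most $2n^2/r\le\delta$.\qed

\section{Missing Proofs from Section~\ref{sec:greedy}}
\subsection*{Proof of Lemma~\ref{lem:decoy}}
Suppose that $d_1,\dots,d_{j-1}$ have been selected, and write $\mu:=\mu_{j-1}$. All edges leaving decoys have probability $1$, so the feedback so far carries no information. The two algorithms therefore compute the same marginal gains.

Each hub is inactive with probability $\prod_{i<j}(1-\alpha_i)=\mu/4$. Each customer is inactive with probability $1-\frac35(1-\frac\mu4)=\frac{8+3\mu}{20}$. Activating an inactive hub activates $4M$ customers in expectation. We list the marginal gains up to additive errors bounded in terms of $r$ alone. These errors account for the rounding and for the nodes that are not leaves.
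\begin{itemize}
\item A leaf gains at most $1$. A hub or a relay gains at most $\mu M$.
\item A filler gains $\frac{8+3\mu}{11}M$ from its customers. From its block it gains at most $\frac8{11}\sum_{i\ge j}(\mu_{i-1}-\mu_i)M\le\frac8{11}(\mu-1)M$. The total is at most $\mu M$.
\item A decoy $d_i$ with $i\ge j$ gains $(k+1-i)\ell$ plus
\[
\mu M,\qquad\frac{15\mu+16\mu_{i-1}}{31}\,M,\qquad\text{or}\qquad\mu_{i-1}M,
\]
according to whether $i$ is in phase 1, 2 or 3. This second term is at most $\mu M$, with equality for $i=j$.
\end{itemize}
Thus $d_j$ gains $\mu M+(k+1-j)\ell$, and every other node gains at least $\ell$ less, up to the bounded errors. For large $\ell$, the decoy $d_j$ is the unique maximizer. The lemma follows by induction on $j$ and by summing the gains.\qed
\end{document}
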